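\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\allowdisplaybreaks
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\D}{\mathcal{E}}
\newcommand{\BF}{\mathrm{BF}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Convergence Rates of Groupwise Gibbs Samplers for the Bayesian Group Lasso with and without Spike and Slab Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Gibbs samplers that update one group of regression coefficients at a time, for the Bayesian group lasso and its spike and slab version. Fix the sample size, the penalty parameter, and bounds on the group sizes, the response and the norm of each group of columns. The design is otherwise arbitrary. When the error variance and the inclusion probability are fixed, the relaxation time of the random scan sampler, counted in sweeps, is bounded independently of the number of groups $K$. When the variance is updated under an inverse gamma prior with positive scale, the relaxation time has exact order $K$. In that case the published deterministic scan samplers are geometrically ergodic, with relaxation time $O(K^3)$. The constants are polynomial in the sample size for the group lasso. With a spike they have an exponent linear in the sample size, and an example shows that this cannot be avoided.
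\end{abstract}

\section{Introduction}

Suppose that a response $y\in\real^n$, $n\ge2$, is regressed on an $n\times p$ matrix $X=(X_1,\dots,X_K)$ whose columns fall into $K$ groups of sizes $m_1,\dots,m_K$. To select groups, \citet{xu} proposed the model
\begin{align}
Y\mid\beta,\sigma^2&\sim N_n(X\beta,\sigma^2I_n)\nonumber\\
\beta_k\mid\tau_k^2,\sigma^2,q&\overset{\text{ind}}{\sim}(1-q)\,\delta_0+q\,N_{m_k}(0,\sigma^2\tau_k^2I_{m_k})\nonumber\\
\tau_k^2&\overset{\text{ind}}{\sim}\text{Gamma}\big((m_k+1)/2,\lambda^2/2\big)\nonumber\\
\sigma^2&\sim\text{Inverse-Gamma}(\alpha,\xi),\qquad q\sim\text{Beta}(a,b).\label{model}
\end{align}
Throughout, $\lambda>0$ is fixed, $\alpha\ge0$, $\xi>0$, $a>0$ and $b\ge1$. We also allow $\sigma^2$ and $q$ to be held fixed. The choice $q=1$ is the Bayesian group lasso of \citet{kyung}. Both papers draw each $\beta_k$ from its own full conditional. For small groups a sweep then costs $O(np)$ operations, and no large matrix is factorized. The corresponding sampler for single coefficients goes back to \citet{geweke}.

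\citet{vats} proved geometric ergodicity of the group lasso sampler that draws all of $\beta$ at once, and found a drift rate that tends to one as $p$ grows. She suggested that users with $p\gg n$ might turn to the variable selection models of \citet{xu}, and asked how fast their Gibbs samplers converge. The question is of a different kind from the one for the lasso. The posterior from \eqref{model} is spread over $2^K$ subspaces and can have many modes. Moreover, a group can enter or leave the model only while all other coefficients are held fixed.

We answer this question for \eqref{model} with no assumption on sparsity, on signal strength, or on the correlation between columns. Besides $n$ and $K$, the design enters our main bounds only through
\[
m=\max_km_k\qquad\text{and}\qquad s=1+\max_k\|X_k\|^2/\lambda^2,
\]
where $\|\cdot\|$ is the operator norm. With $\sigma^2$ and $q$ fixed, the random scan sampler relaxes in at most
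\[
\big(s(n+m)\big)^{C(n+m)}\exp\big(C|y|^2/\sigma^2\big)
\]
sweeps, whatever $K$ and $q$ are. Here and below, $C$ and $c$ are positive universal constants and $|\cdot|$ is the Euclidean norm. When $\sigma^2$ is updated, with or without $q$, the relaxation time has exact order $K$, with constants that depend on $n,m,s,|y|$ and the priors. These results give geometric ergodicity, and bounds polynomial in $K$, for the deterministic scan samplers of \citet{kyung} and \citet{xu}.

We also determine where the exponential dependence on $n$ comes from. It is absent when $q=1$ and can really occur when $q<1$. For fixed $\sigma^2$ and $q$ and bounded groups, the sampler is polynomially equivalent to the ideal sampler in which all coefficients are integrated out.

Previous convergence results for Bayesian lassos mostly concern samplers that draw $\beta$ jointly. Geometric ergodicity was established by \citet{khare}, \citet{vats} and \citet{jin}. \citet{raja} explained why the update of $\sigma^2$ is slow when $p\gg n$. \citet{lee} and \citet{cui} obtained mixing times polynomial in $n$ and $p$ for log-concave lasso posteriors. For probit regression, \citet{qin} obtained rates that are stable as $p\to\infty$ with $n$ fixed. In variable selection, the polynomial time guarantees of \citet{yang}, \citet{atchade} and \citet{kumar} concern other algorithms, and use sparsity together with conditions on the design. We know of no earlier convergence rate for the samplers of \citet{kyung} and \citet{xu}.

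Our proof separates the variation within models from the variation between them, in the manner of \citet{jerrum}. Within a model the posterior is log-concave, and we combine an inequality of \citet{alz} with the recent proof of the Kannan--Lov\'asz--Simonovits (KLS) conjecture \citep{bkl}. Two further steps are needed. First, the marginal likelihood is approximately log-convex under random exchange of groups between two models. A formula of \citet{ivv} turns this into a Poincar\'e inequality on model space that is free of $K$. Second, the residual created by adding a group is absorbed by all the active groups together. This lets us bound the cost of all births and deaths at once, where bounding them separately would lose a factor $K$.

Section \ref{background} defines the scans and their relaxation times. Section \ref{gl} treats the group lasso, Section \ref{ss} treats the spike and slab model, and Section \ref{discussion} discusses the limits of the results. The appendices contain the proofs.

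\section{Markov Chain Background}\label{background}

Let $\pi$ be the posterior. Unless stated otherwise, expectations are taken under $\pi$. For a kernel $P$ with invariant distribution $\pi$, let $\|P\|$ be its norm on the mean zero functions in $L^2(\pi)$. The \textit{relaxation time} is
\[
T=\min\{N\ge1:\|P^N\|\le1/2\}.
\]
If the initial distribution $\mu$ has a density in $L^2(\pi)$, then
\begin{equation}\label{tv}
\|\mu P^N-\pi\|_{TV}\le 2^{-\lfloor N/T\rfloor}\,\|d\mu/d\pi\|_{L^2(\pi)}.
\end{equation}
The samplers below are irreducible and aperiodic, because their full conditionals have positive densities with respect to a common product measure. Hence $T<\infty$ implies geometric ergodicity from $\pi$-almost every starting value \citep{rt}. It also gives a central limit theorem for every $f\in L^2(\pi)$, with asymptotic variance at most $4T\,\Var f$.

The \textit{deterministic scan} draws $\beta_1,\dots,\beta_K$, $\tau^2=(\tau_1^2,\dots,\tau_K^2)$, $\sigma^2$ and $q$ from their full conditionals, in any fixed order. One sweep of the \textit{random scan}, viewed as a chain on $(\beta,\sigma^2,q)$, is as follows.

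\noindent\rule{\textwidth}{0.5pt}
\begin{enumerate}
\item Repeat $K$ times: choose $k$ uniformly, draw $\tau_k^2$, and then draw $\beta_k$.
\item Draw $\tau^2$, and then draw $\sigma^2$.
\item Draw $q$.
\end{enumerate}
\noindent\rule{\textwidth}{0.5pt}

\noindent All draws are from full conditionals, and steps for fixed parameters are omitted. Write $T_D$ and $T_R$ for the two relaxation times.

For $f=f(\beta,\sigma^2,q)$ define
\begin{gather*}
\D_k(f)=\E\,\Var(f\mid\beta_{-k},\tau^2,\sigma^2,q),\qquad \D(f)=\sum_{k=1}^K\D_k(f),\\
\D_\sigma(f)=\E\,\Var(f\mid\beta,\tau^2,q),\qquad \D_q(f)=\E\,\Var(f\mid\beta,\sigma^2).
\end{gather*}
Let $\Lambda$ be the smallest constant in the \textit{Poincar\'e inequality}
\begin{equation}\label{poincare}
\Var f\le\Lambda\,\{\D(f)+\D_\sigma(f)+\D_q(f)\}.
\end{equation}
Taking $f$ to be a function of $\beta_1$ shows that $\Lambda\ge1$.

\begin{proposition}\label{scan}
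$\Lambda/4\le T_R\le C\Lambda$ and $\Lambda/4\le T_D\le CK^2\Lambda$.
\end{proposition}

Comparisons of this type are known; see \citet{clm}. A proof is given in Appendix \ref{scanproof}. Our task is therefore to estimate $\Lambda$. When $\sigma^2$ is updated we use the notation
\[
\nu=n+2\alpha,\qquad B=\big\{s(\nu+m)(1+|y|^2/\xi)\big\}^{C}.
\]

\section{Bayesian Group Lasso}\label{gl}

Set $q=1$ in \eqref{model}. After $\tau^2$ is integrated out, the prior density of $\beta_k$ is proportional to $\exp(-\lambda|\beta_k|/\sigma)$.

\subsection{Gibbs Sampler for the Bayesian Group Lasso}

Let $V_k=(X_k^TX_k+\tau_k^{-2}I)^{-1}$ and $\mu_k=V_kX_k^T(y-\sum_{j\ne k}X_j\beta_j)$. The full conditionals are
\begin{align}
\beta_k\mid\cdot&\sim N_{m_k}(\mu_k,\sigma^2V_k)\nonumber\\
1/\tau_k^2\mid\cdot&\sim\text{Inverse-Gaussian}\big(\lambda\sigma/|\beta_k|,\lambda^2\big)\label{conditionals}\\
\sigma^2\mid\cdot&\sim\text{Inverse-Gamma}\Big(\frac{\nu+p}{2},\ \xi+\frac{|y-X\beta|^2+\sum_k|\beta_k|^2/\tau_k^2}{2}\Big).\nonumber
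\end{align}
The deterministic scan is the $K+2$ variable sampler of \citet{kyung}, with the conditional mean corrected as in \citet{vats}.

\begin{theorem}\label{thm:gl}
Let $q=1$. For every $X$ and $y$, the following hold.
\begin{enumerate}
\item[(a)] If $\sigma^2$ is fixed, then
\[
\Lambda\le C\Big(1+\frac{s\lambda^2\|\Cov\beta\|}{\sigma^2}\Big)\le Cs\Big(1+\frac{|y|^2}{\sigma^2}\Big)\Big(m+\frac{|y|^2}{\sigma^2}\Big).
\]
If also $X_k^TX_k=vI$ for all $k$, with $v\ge\lambda^2$, then $\Lambda$ is within universal factors of $1+v\|\Cov\beta\|/\sigma^2$.
\item[(b)] If $\sigma^2$ is updated, then $(\nu+p)/(2\nu)\le\Lambda\le Bp$.
\end{enumerate}
In particular, the $K+2$ variable sampler is geometrically ergodic and $T_D\le BpK^2$.
\end{theorem}
\begin{proof}
See Appendix \ref{glproof}.
\end{proof}

\begin{remark}
The two-sided estimate in (a) extends to the group lasso, up to constants, the rate formula for random scans of Gaussian distributions \citep{amit,sahu}.
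\end{remark}

\begin{remark}\label{order}
Part (a) bounds $T_R$ independently of $K$, but no such bound holds for $T_D$. Take $\sigma=\lambda=1$, $y=0$ and an even number $K$ of groups, each consisting of the same unit column. Then $T_R\le C$, whereas $T_D\ge c\sqrt K$ for every order of the updates. See Appendix \ref{gllower}.
\end{remark}

\section{Bayesian Group Lasso with Spike and Slab Priors}\label{ss}

Now let $q<1$, or let $q$ have its Beta prior. The current model is $\gamma=\{k:\beta_k\ne0\}$, and its dimension is $p_\gamma=\sum_{k\in\gamma}m_k$.

\subsection{Gibbs Sampler for the Spike and Slab Model}

The conditional Bayes factor for group $k$ is
\[
\BF_k=\det(I+\tau_k^2X_k^TX_k)^{-1/2}\exp\big\{\mu_k^TV_k^{-1}\mu_k/(2\sigma^2)\big\}.
\]
The full conditionals of $\beta_k$ and $q$ are
\begin{align*}
\beta_k\mid\cdot&\sim\ell_k\,\delta_0+(1-\ell_k)\,N_{m_k}(\mu_k,\sigma^2V_k),\qquad \ell_k=\frac{1-q}{1-q+q\,\BF_k},\\
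q\mid\cdot&\sim\text{Beta}(a+|\gamma|,\ b+K-|\gamma|).
\end{align*}
The variable $\tau_k^2$ is drawn as in \eqref{conditionals} if $k\in\gamma$, and from its prior otherwise. The conditional of $\sigma^2$ is that in \eqref{conditionals} with $p_\gamma$ in place of $p$. The deterministic scan with both $\sigma^2$ and $q$ updated is the sampler of \citet{xu} at a fixed $\lambda$.

\begin{theorem}\label{thm:ss}
For every $X$ and $y$, the following hold.
\begin{enumerate}
\item[(a)] If $\sigma^2$ and $q\in(0,1)$ are fixed, then
\[
\Lambda\le\big(s(n+m)\big)^{C(n+m)}\exp\big(C|y|^2/\sigma^2\big).
\]
\item[(b)] If $\sigma^2$ is updated, and $q$ is either fixed in $(0,1)$ or updated, then
\[
c_*K\le\Lambda\le B^{\nu+m}K.
\]
Here $c_*>0$ depends only on $n,m,s,\alpha,|y|^2/\xi$, and on $q$ or $(a,b)$.
\end{enumerate}
In particular, the sampler of \citet{xu} is geometrically ergodic and $T_D\le B^{\nu+m}K^3$.
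\end{theorem}
\begin{proof}
See Appendix \ref{ssproof}.
\end{proof}

\begin{remark}
The empty model is a starting value with a guarantee. In case (a), its posterior probability is at least $(1-q)^K\exp\{-|y|^2/(2\sigma^2)\}$. If $q\le1/2$, then by \eqref{tv} the random scan started at $\beta=0$ is within $\epsilon$ of $\pi$ after
\[
C\Lambda\,\{1+qK+|y|^2/\sigma^2+\log(1/\epsilon)\}
\]
sweeps. This involves $K$ only through the prior expected model size $qK$.
\end{remark}

The exponent in Theorem \ref{thm:ss}(b) must grow linearly with $n$.

\begin{theorem}\label{thm:slow}
Let $n\ge4$ be even, $K=n$, $m=1$ and $\lambda=1$, and fix priors as in Theorem \ref{thm:ss}(b). There are a matrix $U$, a vector $v$ and a constant $c_*>0$ such that, for all $\omega\ge1$, the data $X=\sqrt\omega\,U$ and $y=\sqrt\omega\,v$ give $\Lambda\ge c_*\omega^{(n-2)/4}$.
\end{theorem}
\begin{proof}
See Appendix \ref{slowproof}.
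\end{proof}

The bottleneck in this example is already present in the posterior of $\gamma$. Our last result shows that, for bounded groups and fixed hyperparameters, nothing else can cause more than a polynomial delay. Let $\Lambda_{\rm col}$ be the smallest constant such that $\Var\, g(\gamma)\le\Lambda_{\rm col}\sum_k\E\,\Var(g\mid\gamma\setminus k)$ for all $g$. It describes the ideal Gibbs sampler with $\beta$ and $\tau^2$ integrated out.

\begin{theorem}\label{thm:col}
If $\sigma^2$ and $q\in(0,1)$ are fixed, then for every $X$ and $y$,
\[
\Lambda_{\rm col}\le\Lambda\le\frac{K}{q}\,(Csm)^{1+m/2}\Big(1+\frac{|y|^2}{\sigma^2}\Big)^2\Lambda_{\rm col}.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{colproof}.
\end{proof}

\begin{remark}
The first inequality is the familiar benefit of collapsing \citep{lwk}. The second limits that benefit.
\end{remark}

\section{Discussion}\label{discussion}

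With $n,m,s$ and $|y|$ bounded, adding predictors cannot make randomly ordered group updates arbitrarily slow, even if it creates many modes. The relaxation time grows with $K$ because the hyperparameters are updated conditionally on $\beta$, or because the groups are visited in a fixed order. For priors that do not change with $K$, a spike does not remove the growth noticed by \citet{vats}, but it does not raise its order for the random scan either.

Several limitations remain. For the deterministic scan with $\sigma^2$ updated we place the relaxation time between orders $K$ and $K^3$, and we do not find the exponent. The constants are not suitable for choosing a run length. We do not cover $\xi=0$, updates of $\lambda$, or the model of \citet{xu} that also selects variables within groups.

\appendix

\section{Preliminaries}

Replacing $(X,\beta)$ by $(X/\lambda,\lambda\beta)$, we assume $\lambda=1$. Put $t_k=\tau_k^2$, $\rho=1/\sigma$, $\theta=\rho\beta$ and $u=\rho y$. Let $R=u-X\theta$ and $R_k=R+X_k\theta_k$. Under the prior the $t_k$ are independent $\chi^2_{m_k+1}$ variables, and $\E_0$ denotes expectation over this prior. All the quadratic forms in \eqref{poincare} are bounded on $L^2$, so it suffices to prove upper bounds for bounded $f$.

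A subscript $\gamma$ indicates conditioning on the model. When $\gamma$ is fixed, $X$ and $\theta$ are restricted to its groups, and we write
\[
D_t=\operatorname{diag}(t_kI_{m_k}),\qquad H=X^TX+D_t^{-1},\qquad \Sigma=I+XD_tX^T.
\]
Given $(\gamma,t,\rho)$, the vector $\theta$ is $N(H^{-1}X^Tu,H^{-1})$, and
\begin{equation}\label{woodbury}
H^{-1}X^T=D_tX^T\Sigma^{-1},\qquad H^{-1}=D_t-D_tX^T\Sigma^{-1}XD_t.
\end{equation}
It follows that, given $(\gamma,t,\rho)$,
\begin{equation}\label{gauss}
R\text{ and }D_t^{-1/2}\theta\text{ are Gaussian, with means of length}\le|u|\text{ and covariances}\preceq I.
\end{equation}
Integrating $e^{-|R|^2/2}$ against the prior of $\theta$ gives the marginal likelihoods
\begin{equation}\label{lik}
L(t)=\det(\Sigma)^{-1/2}\exp(-u^T\Sigma^{-1}u/2),\qquad w(\gamma)=\E_0L(t).
\end{equation}
Finally, let $\D^\gamma(f)=\sum_{k\in\gamma}\E_\gamma\Var_\gamma(f\mid\theta_{-k},t,\rho,q)$. Further conditioning lowers an expected variance, so
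\begin{equation}\label{average}
\sum_\gamma\pi(\gamma)\D^\gamma(f)\le\D(f).
\end{equation}

\subsection{Results on Log-Concave Distributions}

We use the following known results, and the fact that marginals of log-concave densities are log-concave.

\begin{enumerate}
\item[(K)] \citep[Theorem 1.1]{bkl} If $x$ is log-concave, then $\Var\, g(x)\le C\|\Cov x\|\,\E|\nabla g(x)|^2$. Consequently, $\Pr(|g-\E g|\ge r)\le C\exp(-cr/\|\Cov x\|^{1/2})$ for 1-Lipschitz $g$.
\item[(BL)] \citep{bl} If $x$ has density $e^{-V}$ times a log-concave function, with $\nabla^2V\succ0$, then $\Var\, g\le\E[\nabla g^T(\nabla^2V)^{-1}\nabla g]$.
\item[(G)] \citep{alz} Suppose that $\theta$ has density proportional to $\exp\{-V_0(\theta)-\sum_kV_k(\theta_k)\}$, with each $V_k$ convex. If $\nabla^2V_0\succeq sI$ and its diagonal blocks are $\preceq2sI$, then $\Var f\le2\sum_k\E\,\Var(f\mid\theta_{-k})$. This is the linearization of their entropy inequality.
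\item[(M)] \citep[Theorem 1.1]{milman} Let $\mu$ have a smooth log-concave density, and let $d\ge1$. Suppose that for all $r>0$, the $r$-neighborhood of every set of measure at least $1/2$ has measure at least $1-e^{d-r/l}$. Then each set $E$ with $\mu(E)\le e^{-d}$ has boundary measure at least $c\mu(E)/l$. By the coarea formula, $\int g^2d\mu\le Cl^2\int|\nabla g|^2d\mu$ whenever $\mu(g\ne0)\le e^{-d}$.
\end{enumerate}

\subsection{Useful Lemmas}

The first lemma is a form of variance conservation under Gaussian localization; see \citet{chen}.

\begin{lemma}\label{localize}
Let $x$ be log-concave and let $z=x+N(0,I/s)$, with independent noise. Then
\[
\Var\, g(x)\le C(1+s\|\Cov x\|)\,\E\,\Var(g\mid z).
\]
\end{lemma}
\begin{proof}
The function $G(z)=\E[g\mid z]$ has gradient $s\,\Cov(g,x\mid z)$. By (BL), $\Cov(x\mid z)\preceq I/s$, and so $|\nabla G|^2\le s\,\Var(g\mid z)$. Apply (K) to $G(z)$.
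\end{proof}

\begin{lemma}\label{onegroup}
Suppose that the density of $x$ is $e^{-|x|^2/2}$ times a log-concave function. Given $x$, let $t$ have density $(2\pi t)^{-1/2}\exp\{|x|-t/2-|x|^2/(2t)\}$. Then $\Var\, g(x)\le C\,\E\,\Var(g\mid t)$.
\end{lemma}
\begin{proof}
The score of this family in $r=|x|$ is $1-r/t$. Its absolute mean is at most 2, since $\E[1/t\mid x]=1/r$. Hence the reversible kernel $x\to t\to x'$ is 1-Lipschitz from Euclidean distance to total variation. Its invariant distribution satisfies the Gaussian isoperimetric inequality. The standard bound from close coupling and isoperimetry \citep{andrieu} gives conductance at least $c$, and therefore spectral gap at least $c$. The Dirichlet form of the kernel is $\E\,\Var(g\mid t)$.
\end{proof}

The next proof uses Hermite expansions as in \citet{amit}.

\begin{lemma}\label{hermite}
Let $\theta$ be Gaussian with precision $H$, and let $f$, $\Phi$ and $|\nabla\Phi|$ be square integrable. Then
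\[
\Cov(f,\Phi)^2\le\sum_j\E\,\Var(f\mid\theta_{-j})\ \cdot\ \sum_j\E\big|H_{jj}^{1/2}(H^{-1}\nabla\Phi)_j\big|^2.
\]
\end{lemma}
\begin{proof}
Use the standard Gaussian vector $x=H^{1/2}(\theta-\E\theta)$. Let $\Pi_j$ be the orthogonal projection onto the span of the $j$th block of columns of $H^{1/2}$. Then $M=\sum_j\Pi_j$ equals $H^{1/2}\operatorname{diag}(H_{jj})^{-1}H^{1/2}$.

Identify the degree $r$ Hermite components $f_r,\Phi_r$ isometrically with symmetric tensors. Conditional expectation given $\theta_{-j}$ acts on them as $(I-\Pi_j)^{\otimes r}\preceq(I-\Pi_j)\otimes I$. The first factor in the statement is therefore at least $\sum_{r\ge1}\langle f_r,(M\otimes I)f_r\rangle$. The second factor equals
\[
\E[\nabla_x\Phi^TM^{-1}\nabla_x\Phi]=\sum_{r\ge1}r\langle\Phi_r,(M^{-1}\otimes I)\Phi_r\rangle.
\]
Apply Cauchy--Schwarz to $\Cov(f,\Phi)=\sum_{r\ge1}\langle f_r,\Phi_r\rangle$.
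\end{proof}

\begin{lemma}\label{det}
Let $\zeta_k\ge0$ be independent, with $\Pr(\zeta_k\ge1)\ge p_k\ge0$. For each integer $r\ge1$,
\[
\E\det\Big(I+\sum_k\zeta_kX_kX_k^T\Big)^{-r/2}\le(Csnr)^{nr/2}\det\Big(I+\sum_kp_kX_kX_k^T\Big)^{-r/2}.
\]
\end{lemma}
\begin{proof}
Let $G$ be a standard Gaussian $n\times r$ matrix and put $x_k=|X_k^TG|^2/2$, using the Frobenius norm. The left side is $\E\exp(-\sum_k\zeta_kx_k)$. On the shell $j-1\le|G|^2<j$ we have $x_k\le sj$, so
\[
\E[e^{-\zeta_kx_k}\mid G]\le1-p_k(1-e^{-x_k})\le\exp\{-p_kx_k/(1+sj)\}.
\]
On the same shell, $e^{-|G|^2/2}\le e^{-(j-1)/4}\exp\{-|G|^2/(2(1+sj))\}$. Integrating these bounds over all $G$, the shell contributes at most $e^{-(j-1)/4}(1+sj)^{nr/2}$ times the determinant factor on the right. Sum over $j\ge1$.
\end{proof}

\begin{lemma}\label{halfline}
If $x$ has a log-concave density $h$ on $(0,\infty)$, then $\Var\, g(x)\le16\,\E[x^2g'(x)^2]$.
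\end{lemma}
\begin{proof}
Let $F$ be the distribution function and $x_0$ the median. The function $h\circ F^{-1}$ is concave and nonnegative. For $x\le x_0$ this gives $h\le2h(x)$ on $(0,x]$, and hence $F(x)\le2xh(x)$. For $x\ge x_0$ it gives $1-F(x)\le h(x)/(2h(x_0))\le2x_0h(x)$. Subtract a constant so that $g(x_0)=0$. Then
\[
\E g^2\le\int|(g^2)'|\min(F,1-F)\,dx\le4\,\E|xgg'|,
\]
and Cauchy--Schwarz finishes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{scan}}\label{scanproof}

The deterministic scan is a product of at most $K+3$ orthogonal projections. The random scan is $\bar Q^KQ_\sigma Q_q$, where the three operators are positive self-adjoint contractions with Dirichlet forms $\D/K$, $\D_\sigma$ and $\D_q$. Any such contraction $Q$ satisfies
\begin{equation}\label{contraction}
\|g-Qg\|^2\le\langle g,(I-Q)g\rangle\le\|g\|^2-\|Qg\|^2.
\end{equation}
Let $f_0=f$ have mean zero, and let $f_i=Q_if_{i-1}$ for $i\le M$. By Cauchy--Schwarz and \eqref{contraction},
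\[
\langle f,f-f_M\rangle^2=\Big(\sum_i\langle f,(I-Q_i)f_{i-1}\rangle\Big)^2\le\big(\|f\|^2-\|f_M\|^2\big)\sum_i\langle f,(I-Q_i)f\rangle.
\]
Also $\|f\|^2-\|f_M\|^2\le2\langle f,f-f_M\rangle$. For either scan and $f=f(\beta,\sigma^2,q)$, we conclude that $\langle f,(I-P^N)f\rangle\le2N(\D+\D_\sigma+\D_q)(f)$. Taking $N=T$ proves the lower bounds.

For the upper bounds put $\delta=\|f\|^2-\|Pf\|^2$. In the random scan, the inequality $K(1-x)x^{2K}\le1-x^{2K}$ on $[0,1]$ gives $\D(Pf)\le\delta$. By \eqref{contraction} and the triangle inequality, $\D_\sigma(Pf)+\D_q(Pf)\le C\delta$. Thus $\|Pf\|^2\le C\Lambda\delta$.

In the deterministic scan, every intermediate function is within $\{(K+3)\delta\}^{1/2}$ of $f$. Each projection therefore moves $f$ by at most this amount. One of them produces $F=\E[f\mid\beta,\sigma^2,q]$, and each moves $F$ by at most twice this amount. Applying \eqref{poincare} to $F$ gives $\|f\|^2\le CK^2\Lambda\delta$. \qed

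\section{Proofs for the Bayesian Group Lasso}\label{glproof}

Given $(\gamma,q)$, the posterior is a group lasso posterior on the groups in $\gamma$. We prove the upper bounds within an arbitrary model, and suppress the subscript $\gamma$ on expectations.

\subsection{Fixed Variance}

Fix $\rho$ and let $z=\theta+N(0,I/s)$. Given $z$, result (G) applies with $V_0=|R|^2/2+s|\theta-z|^2/2$ and $V_k=|\theta_k|$. Given $(\theta_{-k},z)$, Lemma \ref{onegroup} applies to $(\theta_k,t_k)$. Removing the conditioning on $z$ can only increase the resulting expected variances. Hence
\begin{equation}\label{local}
\E\,\Var(f\mid z)\le C\,\D^\gamma(f).
\end{equation}
Lemma \ref{localize} now gives $\Var f\le C(1+s\|\Cov\theta\|)\D^\gamma(f)$.

By \eqref{gauss}, $\E[\theta\theta^T\mid t]\preceq(1+|u|^2)D_t$. In \eqref{lik}, the determinant factor decreases in $t_k$ and the exponential factor lies in $[e^{-|u|^2/2},1]$. An increasing and a decreasing function of $t_k$ are negatively correlated, so
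\[
\E[e^{t_k/4}\mid t_{-k}]\le e^{|u|^2/2}\,\E_0e^{t_k/4}\le e^{|u|^2/2}\,2^{(m+1)/2}.
\]
Jensen's inequality gives $\E t_k\le C(m+|u|^2)$. Therefore
\begin{align}
\|\E\theta\theta^T\|&\le C(1+|u|^2)(m+|u|^2),\label{second}\\
\Var_\gamma f&\le Cs(1+|u|^2)(m+|u|^2)\,\D^\gamma(f).\label{within}
\end{align}
This proves the upper bounds in Theorem \ref{thm:gl}(a).

\subsection{Unknown Variance}\label{sigma}

Let $\Delta=\D^\gamma(f)+\E\,\Var(f\mid\beta,t)$. We prove that
\begin{equation}\label{withinsigma}
\Var_\gamma f\le Bp\,\Delta,
\end{equation}
allowing the universal exponent in $B$ to increase from line to line. The claim is immediate if $\gamma$ is empty.

Rescale $y$ and $\rho$ so that $2\xi=1$. The density of $(\theta,\rho)$ is then proportional to
\[
\rho^{\nu-1}\exp\Big(-\rho^2/2-|\rho y-X\theta|^2/2-\sum_k|\theta_k|\Big),
\]
which is log-concave. Moreover,
\begin{equation}\label{rho}
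\rho^2\mid t\ \sim\ \chi^2_\nu/(1+y^T\Sigma^{-1}y).
\end{equation}
Let $z$ be as above. By \eqref{second} and \eqref{rho}, the second moment matrix of $(z,\rho)$ has norm at most $B$.

\medskip\noindent\textit{Smoothing.} Put $F=\E[f\mid\beta,t]$, $G=\E[F\mid z,\rho]$ and $v=\Var(F\mid z,\rho)$. Since \eqref{local} holds for each $\rho$,
\begin{equation}\label{close}
\E v+\E(f-G)^2\le C\Delta.
\end{equation}
As in Lemma \ref{localize}, $|\nabla_zG|^2\le sv$.

Let $W=(|R|^2+\theta^TD_t^{-1}\theta+s|\theta-z|^2)/2$. Differentiating the conditional density of $(\beta,t)$ in $\rho$ gives
\[
\rho\,\partial_\rho G=-\Cov(F,\ \theta^T\nabla_\theta W+u^TR\mid z,\rho).
\]
Given $(z,\rho,t)$, the vector $\theta$ is Gaussian with precision $H+sI$ and mean $\mu=(H+sI)^{-1}(X^Tu+sz)$. Thus $\theta^T\nabla_\theta W$ has conditional mean $p_\gamma$, which is free of $t$, and conditional variance
\[
2p_\gamma+\mu^T(H+sI)\mu\le2p+|u|^2+s|z|^2.
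\]
By (BL), $\Var(u^TR\mid z,\rho)\le|u|^2$. Consequently
\begin{equation}\label{derivative}
\rho^2(\partial_\rho G)^2\le C(p+\rho^2|y|^2+s|z|^2)\,v.
\end{equation}

\medskip\noindent\textit{The central region.} Let $\rho_1^2=8(\nu+p)$ and $\Omega=\{|z|\le l(1+\rho)\}$, where
\[
l=(2\E|z|^2)^{1/2}+C_1\sqrt m\,(\sqrt p+\rho_1|y|^2)\le B\sqrt p
\]
and $C_1$ is a sufficiently large universal constant. The set $\Omega$ is convex and has probability at least $1/2$.

Apply Lemma \ref{localize}, with unit noise, to $(z,\rho)$ conditioned on $\Omega$. Since $\nu\ge2$, the resulting conditional laws satisfy (BL) with $V=(|z|^2+\rho^2)/2-\log\rho$. Using \eqref{close} and \eqref{derivative},
\begin{equation}\label{central}
\Var(G\mid\Omega)\le B\,\E\Big[|\nabla_zG|^2+\frac{\rho^2}{1+\rho^2}(\partial_\rho G)^2\ \Big|\ \Omega\Big]\le Bp\,\Delta.
\end{equation}
Subtract a constant from $f$ so that $\E[G\mid\Omega]=0$.

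\medskip\noindent\textit{The tails.} The full conditional of $\sigma^2$ gives $\Pr(\rho>\rho_1\mid\beta,t)\le1/8$. Hence $\E[f^2;\rho>\rho_1]\le2\Delta+\E f^2/4$. With \eqref{close},
\begin{equation}\label{largerho}
\E f^2\le C\Delta+C\,\E[G^2;\rho\le\rho_1].
\end{equation}

Fix $\rho\le\rho_1$, and let $\mu_u$ be the conditional law of $z$. The conditional posterior at $u$ is the one at $u=0$ tilted by $e^{u^TX\theta}$. At $u=0$ this factor has mean at least 1 and second moment at most $e^{2|u|^2}$, by \eqref{gauss}. Thus $\mu_u(E)\le e^{|u|^2}\mu_0(E)^{1/2}$ for every set $E$.

By (K) and \eqref{second}, two sets at distance $r$ cannot both have $\mu_0$-measure above $Ce^{-cr/\sqrt m}$. It follows that $\mu_u$ satisfies the hypothesis of (M) with length scale $C\sqrt m$ and $d=|u|^2+C$. The same estimates give $\mu_u(|z|>r_0)\le e^{-d}$ for $r_0=C\sqrt m(\sqrt p+|u|^2)$.

Our choice of $l$ ensures $r_0+1\le l(1+\rho)$. Apply (M) to $G\min\{1,(|z|-r_0)_+\}$ to obtain
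\[
\E[G^2\mid\rho]\le Cm\,\E\big[|\nabla_zG|^2+G^2\one_\Omega\mid\rho\big].
\]
Together with \eqref{close}, \eqref{central} and \eqref{largerho}, this proves \eqref{withinsigma}.

\subsection{Lower Bounds}\label{gllower}

If $\sigma^2$ is fixed and $X_k^TX_k=vI$, then $\D(x^T\beta)\le\sigma^2|x|^2/v$. Hence $\Lambda\ge v\|\Cov\beta\|/\sigma^2$, which completes part (a).

If $\sigma^2$ is updated, take $f=\log\rho^2$. For $r\ge2$, the variance of $\log\chi^2_r$ lies in $[2/r,4/r]$. By \eqref{rho} and the full conditional of $\sigma^2$,
\begin{equation}\label{logtest}
\Var f\ge2/\nu,\qquad \D_\sigma(f)\le4\,\E(\nu+p_\gamma)^{-1},\qquad \D(f)=\D_q(f)=0.
\end{equation}
This completes the proof of Theorem \ref{thm:gl}. \qed

\medskip
For Remark \ref{order}, let $f$ be the sum of the first $K/2$ coefficients to be updated, minus the sum of the others. By exchangeability,
\[
\Var f=\tfrac K2\,\E(\theta_1-\theta_2)^2\ge\tfrac K2\,\E\,\Var(\theta_1\mid\theta_{-1})\ge cK.
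\]
The last step holds because a density proportional to $\exp\{-|x|-(x-x_0)^2/2\}$ is bounded uniformly in $x_0$. During each half of a sweep, the change in $f$ equals, up to sign, the change in $\sum_k\theta_k$. This sum has second moment at most 1, by \eqref{gauss}. In $N$ stationary sweeps, $f$ therefore changes by at most $4N$ in $L^2$. Hence $\langle f,(I-P^N)f\rangle\le8N^2$ and $T_D\ge c\sqrt K$.

\section{Proof of Theorem \ref{thm:ss}}\label{ssproof}

The variance is fixed until Appendix \ref{assemble}, and $q$ is fixed until Appendix \ref{qstep}. The letter $A$ denotes a quantity of the form $(s(n+m))^{C(n+m)}e^{C|u|^2}$, where $C$ may increase from line to line.

\subsection{The Posterior on Models}

Let $S_\gamma=I+\sum_{k\in\gamma}X_kX_k^T$ and $d(\gamma)=\det(S_\gamma)^{-1/2}$. The prior probability that $t_k\ge1$ is at least $1/2$. Lemma \ref{det}, and Jensen's inequality for the convex function $\det^{-1/2}$, give
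\begin{equation}\label{wd}
A^{-1}d(\gamma)\le w(\gamma)\le A\,d(\gamma).
\end{equation}
Thus $\pi(\gamma)$ is within a factor $A$ of the distribution $\tilde\pi(\gamma)\propto q^{|\gamma|}(1-q)^{K-|\gamma|}d(\gamma)$. Also $1\le d(\gamma\setminus k)/d(\gamma)\le s^{n/2}$. Hence
\begin{equation}\label{odds}
\tilde\pi(k\in\gamma)\le q,\qquad \tilde\pi(k\notin\gamma)\le A(1-q),\qquad q\,\tilde\pi(\gamma\setminus k)\le A(1-q)\,\tilde\pi(\gamma)\quad\text{for }k\in\gamma.
\end{equation}

\begin{lemma}\label{models}
For every function $g$ of the model,
\[
\Var\, g\le A(1-q)\,\E\sum_{k\in\gamma}\{g(\gamma)-g(\gamma\setminus k)\}^2.
\]
\end{lemma}
\begin{proof}
It suffices to prove this under $\tilde\pi$. Draw $\gamma$ and $\gamma'$ independently from $\tilde\pi$, and condition on their intersection $J$ and their symmetric difference $J'$. Then $x=\gamma\cap J'$ has probability proportional to
\[
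W(x)=d(J\cup x)\,d(J\cup x^c),\qquad x^c=J'\setminus x.
\]
Identify $x$ with a point of $\{0,1\}^{J'}$. Let $\epsilon$ have independent Bernoulli$(v)$ entries, and let $\oplus$ be addition modulo 2. Lemma \ref{det} and the concavity of $\log\det$ give
\[
\E_\epsilon\, d\big(J\cup(x\oplus\epsilon)\big)^4\le A\det\big((1-v)S_{J\cup x}+vS_{J\cup x^c}\big)^{-2}\le A\,d(J\cup x)^{4(1-v)}d(J\cup x^c)^{4v}.
\]
The same bound holds with $x$ and $x^c$ exchanged. By Cauchy--Schwarz,
\begin{equation}\label{exchange}
\E_\epsilon W(x\oplus\epsilon)^2\le A\,W(x)^2\qquad\text{for all }x\text{ and }v.
\end{equation}

Put $G(x)=g(J\cup x)$, and let $\bar G$ be its unweighted average. Let $\partial_kG(x)$ be the change in $G$ when entry $k$ of $x$ is flipped. Differentiating $\E_\epsilon G(x\oplus\epsilon)$ in $v$ yields the formula of \citet{ivv},
\[
G(x)-\bar G=\int_0^{1/2}\frac{I_v(x)}{2v(1-v)}\,dv,\qquad I_v(x)=\E_\epsilon\sum_k(\epsilon_k-v)\,\partial_kG(x\oplus\epsilon).
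\]
For any vector $h$ we have $\E_\epsilon\{\sum_k(\epsilon_k-v)h_k\}^4\le4v|h|^4$. Use Jensen's inequality, substitute $x\oplus\epsilon$ for $x$, and then use Cauchy--Schwarz and \eqref{exchange}. This gives
\begin{align*}
\sum_xW(x)I_v(x)^2&\le\sum_x\E_\epsilon\Big[W(x\oplus\epsilon)\Big\{\sum_k(\epsilon_k-v)\partial_kG(x)\Big\}^2\Big]\\
&\le A\sqrt v\,\sum_xW(x)\sum_k\partial_kG(x)^2.
\end{align*}
Since $v^{-3/4}$ is integrable at zero, Minkowski's inequality shows that
\[
\sum_xW(x)\{G(x)-\bar G\}^2\le A\sum_xW(x)\sum_k\partial_kG(x)^2.
\]

Now $\Var_{\tilde\pi}g=\frac12\E\{G(x)-G(x^c)\}^2\le2\E\{G(x)-\bar G\}^2$. Averaging over $(J,J')$ therefore bounds this variance by
\[
A\sum_k\sum_{\gamma\ni k}\big\{\tilde\pi(\gamma)\,\tilde\pi(k\notin\gamma')+\tilde\pi(\gamma\setminus k)\,\tilde\pi(k\in\gamma')\big\}\{g(\gamma)-g(\gamma\setminus k)\}^2.
\]
Apply \eqref{odds}.
\end{proof}

\subsection{Births and Deaths}

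Let $\bar f(\gamma)=\E_\gamma f$. Let $J_k$ be $f(\theta)$ minus the value of $f$ after $\theta_k$ is set to zero. Writing a conditional variance in terms of two independent draws gives
\begin{equation}\label{death}
\D_k(f)\ge\sum_{\gamma\ni k}\pi(\gamma)\,\E_\gamma[\ell_kJ_k^2].
\end{equation}

Fix $\gamma$ and $k\in\gamma$. Call $\phi_k(\theta,t)\ge0$ a \textit{bridge} if $\phi_k\pi_\gamma$ is a probability measure under which $\theta_{-k}$ has its posterior law in the model $\gamma\setminus k$. For a bridge,
\[
\bar f(\gamma\setminus k)-\bar f(\gamma)=\Cov_\gamma(f,\phi_k)-\E_\gamma[\phi_kJ_k].
\]
Since $(1-q)/\ell_k\le1+\BF_k$, Cauchy--Schwarz gives
\begin{equation}\label{bridge}
(1-q)\{\bar f(\gamma\setminus k)-\bar f(\gamma)\}^2\le2\,\Cov_\gamma(f,\phi_k)^2+2\,\E_\gamma[\phi_k^2(1+\BF_k)]\,\E_\gamma[\ell_kJ_k^2].
\end{equation}

\begin{lemma}\label{bridges}
For every $\gamma$ there are bridges $\phi_k$, $k\in\gamma$, such that $\E_\gamma[\phi_k^2(1+\BF_k)]\le A$ and, for every $f$,
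\[
\sum_{k\in\gamma}\Cov_\gamma(f,\phi_k)^2\le A\,\D^\gamma(f).
\]
\end{lemma}
\begin{proof}
\textit{Moments of the scales.} Write $S=S_\gamma$ and $h_k=\tr(X_k^TS^{-1}X_k)$, so that $\sum_{k\in\gamma}h_k\le n$. Define
\[
\kappa=\|S^{1/2}\Sigma^{-1}S^{1/2}\|,\qquad Z=n+\sum_{k\in\gamma}(1+st_k)\,t_kh_k.
\]
By \eqref{wd} and Lemma \ref{det}, the posterior density $L(t)/w(\gamma)$ has second prior moment at most $A$. Hence, for any $g\ge0$,
\begin{equation}\label{change}
\E_\gamma\, g(t)\le A\,\{\E_0\,g(t)^2\}^{1/2}.
\end{equation}
Minkowski's inequality gives $(\E_0Z^r)^{1/r}\le Cns(m+r)^2$ for $r\ge1$. Since $\tr(S^{-1}\Sigma)\le Z$, we have $\kappa\le Z^{n-1}\det S/\det\Sigma$. Lemma \ref{det}, Cauchy--Schwarz and \eqref{change} now give
\begin{equation}\label{kappa}
\E_\gamma\kappa^2\le\E_\gamma[\kappa^2Z]\le A.
\end{equation}

\medskip\noindent\textit{The bridges.} Let $\delta=10^{-4}/s$ and put
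\[
\phi_k=c_k\one\{t_k\le\delta\}\exp\Big(\frac{|R|^2-|R_k|^2}{2}\Big),\qquad c_k=\frac{w(\gamma)}{w(\gamma\setminus k)\,\Pr_0(t_k\le\delta)}.
\]
Multiplication by $\phi_k$ removes $\theta_k$ from the likelihood, so $\phi_k$ is a bridge. By \eqref{wd} and the form of the chi-squared density, $c_k\le A$.

Let $Y_k=|R|^2+|\theta_k|^2/t_k$. By \eqref{gauss}, $\E_\gamma[e^{Y_k/8}\mid t]\le A$. When $t_k\le\delta$, we have $|X_k\theta_k|\le|\theta_k|/(100\sqrt{t_k})$, and consequently
\[
\phi_k^2\le c_k^2e^{Y_k/100},\qquad |R_k|^2\le2Y_k,\qquad \BF_k\le e^{Y_k/100}.
\]
Therefore, for every $t$,
\begin{equation}\label{phimoment}
\E_\gamma\big[\phi_k^2\,(1+\BF_k+|\theta_k|^2+|X_k^TR_k|^2)\mid t\big]\le A.
\end{equation}
This proves the first claim.

For the second, let $x$ be a unit vector indexed by $\gamma$, and set $\Phi=\sum_kx_k\phi_k$. It is enough to bound the square of each term in
\[
\Cov_\gamma(f,\Phi)=\E_\gamma\Cov_\gamma(f,\Phi\mid t)+\Cov_\gamma\big(f,\E_\gamma[\Phi\mid t]\big)
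\]
by $A\,\D^\gamma(f)$.

\medskip\noindent\textit{The first term.} Define block vectors $v_k=x_k\phi_k\theta_k$ and $g_k=-x_k\phi_kX_k^TR_k$. Differentiation gives $\nabla_\theta\Phi=g+X^TXv$. By \eqref{woodbury},
\[
H^{-1}\nabla_\theta\Phi=D_tg+D_tX^T\Sigma^{-1}X(v-D_tg).
\]
We have $H_{jj}\preceq t_j^{-1}(1+st_j)I$, and $g_j=0$ unless $t_j\le\delta$. Because $\|S^{-1/2}X\|\le1$, we also have $\|X_j^T\Sigma^{-1}X\|^2\le h_j\kappa^2$. It follows that
\[
\sum_j\big|H_{jj}^{1/2}(H^{-1}\nabla_\theta\Phi)_j\big|^2\le4|g|^2+4\kappa^2Z\,(|v|^2+|g|^2).
\]
By \eqref{phimoment}, $\E_\gamma[|v|^2+|g|^2\mid t]\le A$. The right side thus has mean at most $A$, by \eqref{kappa}. Apply Lemma \ref{hermite} given $t$, and then Cauchy--Schwarz in $t$.

\medskip\noindent\textit{The second term.} Let $t^{(k)}$ be $t$ with $t_k$ replaced by zero. Then
\[
\E_\gamma[\phi_k\mid t]=c_k\one\{t_k\le\delta\}\,L(t^{(k)})/L(t).
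\]
For $t_k\le\delta$, the matrix $M=t_k\Sigma^{-1/2}X_kX_k^T\Sigma^{-1/2}$ has norm at most $1/2$ and trace at most $\min(n,\kappa h_k)$. Passing from $t$ to $t^{(k)}$ replaces $\Sigma$ by $\Sigma^{1/2}(I-M)\Sigma^{1/2}$. By \eqref{lik},
\[
-|u|^2\tr M\le\log\{L(t^{(k)})/L(t)\}\le\tr M.
\]
Hence $|L(t^{(k)})/L(t)-1|\le A\kappa h_k$. Summing over $k$,
\[
\Big|\E_\gamma[\Phi\mid t]-\sum_kx_kc_k\one\{t_k\le\delta\}\Big|\le A\kappa.
\]
Under the prior the last sum has independent terms, and its fourth central moment is at most $A$. By \eqref{change} and \eqref{kappa}, $\Var_\gamma\E_\gamma[\Phi\mid t]\le A$. The square of the second term is therefore at most $A\,\Var_\gamma f$, and \eqref{within} applies.
\end{proof}

Apply Lemma \ref{models} to $\bar f$, and then \eqref{bridge}, Lemma \ref{bridges}, \eqref{death} and \eqref{average}. The result is $\Var\bar f\le A\,\D(f)$. By \eqref{within}, $\E\,\Var(f\mid\gamma)\le A\,\D(f)$ as well. This proves part (a).

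\subsection{Unknown Inclusion Probability}\label{qstep}

Let $q$ have its Beta prior, with $\sigma^2$ still fixed. Put $F=\E[f\mid\theta]$ and $g(q)=\E[F\mid q]$. The bound in part (a) is uniform in $q$, so
\[
\E\,\Var(F\mid q)\le A\,\D(f)+2\D_q(f).
\]
Lemma \ref{models} and \eqref{odds} give $\Var(|\gamma|\mid q)\le AKq(1-q)$. Since $q(1-q)g'(q)=\Cov(F,|\gamma|\mid q)$,
\[
q(1-q)\,g'(q)^2\le AK\,\Var(F\mid q).
\]

By \eqref{wd}, Lemma \ref{det} and Jensen's inequality, the marginal likelihood of $q$ is within a factor $A$ of $\det(I+qXX^T)^{-1/2}$, where $X$ is now the full matrix. The posterior density of $x=-\log q$ is thus within a factor $A$ of a density proportional to
\[
e^{-ax}(1-e^{-x})^{b-1}\det(I+e^{-x}XX^T)^{-1/2}.
\]
This is log-concave because $b\ge1$. Lemma \ref{halfline} and the inequality $(q\log q)^2\le q(1-q)$ give $\Var\, g\le AK\,\E\,\Var(F\mid q)$. We conclude that
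\begin{equation}\label{qbound}
\Var f\le AK\,\{\D(f)+\D_q(f)\}.
\end{equation}

\subsection{Unknown Variance}\label{assemble}

Now let $\sigma^2$ be updated, and rescale so that $2\xi=1$. Put $\Delta=(\D+\D_\sigma+\D_q)(f)$, $F=\E[f\mid\gamma,q]$ and $G=\E[f\mid\rho]$. By \eqref{withinsigma},
\[
\E(f-F)^2\le Bp\,\Delta.
\]
For $\rho\le\rho_0=1/(1+|y|)$ we have $|u|\le1$. Part (a) or \eqref{qbound}, applied for each such $\rho$, gives
\[
\E[(f-G)^2;\rho\le\rho_0]\le B^{\nu+m}K\Delta.
\]

By \eqref{rho}, the conditional density of $\rho$ given $(\gamma,q)$ is bounded below on $(0,\rho_0]$ by
\[
h(\rho)=\frac{e^{-1/2}\rho^{\nu-1}}{2^{\nu/2-1}\Gamma(\nu/2)}.
\]
This function does not depend on $(\gamma,q)$, and its integral over $(0,\rho_0]$ is at least $B^{-\nu}$. Therefore
\[
B^{-\nu}\Var F\le\int_0^{\rho_0}h(r)\,\E\{F-G(r)\}^2dr\le\E[(F-G)^2;\rho\le\rho_0]\le B^{\nu+m}K\Delta,
\]
where we used $p\le mK$. This proves the upper bound in part (b).

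\subsection{Lower Bound}

Here $c_*$ and $C_*$ may depend on the quantities listed in part (b). Integrating out $\rho$ replaces the exponential in \eqref{lik} by a multiple of $(1+y^T\Sigma^{-1}y)^{-\nu/2}$. Hence \eqref{wd} still holds, with $C_*$ in place of $A$. By Lemma \ref{det} and Cauchy--Schwarz, every $g\ge0$ satisfies
\begin{equation}\label{binomial}
\E[g(|\gamma|)\mid q]\le C_*\{\E g(N)^2\}^{1/2},\qquad N\sim\text{Binomial}(K,q).
\end{equation}
For fixed $q$, this gives $\E(1+|\gamma|)^{-1}\le C_*/(qK)$, and \eqref{logtest} shows that $\Lambda\ge c_*K$.

When $q$ is updated, take $f(q)=(q-1/2)_+$. Then $\D(f)=\D_\sigma(f)=0$. By \eqref{binomial}, with a fourth moment bound for $q\ge1/4$ and Hoeffding's inequality for $q<1/4$,
\[
\D_q(f)\le\E\{f(q)-f(|\gamma|/K)\}^2\le C_*K^{-1}\pi(q\ge1/4)+C_*e^{-K/16}.
\]
The function $\det(I+qXX^T)^{-1/2}$ takes values in $[(sK)^{-n/2},1]$, and varies by a factor at most $2^n$ on $[1/4,1]$. Hence $\pi(q\ge1/4)\ge c_*K^{-n/2}$ and $\Var f\ge c_*\pi(q\ge1/4)$. Again $\Lambda\ge c_*K$. \qed

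\section{Proofs on the Dependence on the Sample Size}

\subsection{Proof of Theorem \ref{thm:slow}}\label{slowproof}

Constants $c_*$ and $C_*$ here depend on $n$ and the priors, but not on $\omega$. Write $n=2r$, $I_1=\{1,\dots,r\}$ and $I_2=\{r+1,\dots,n\}$. Let $v=e_1+\dots+e_r$. Take $U_k=e_k$ for $k<n$, and $U_n=v-e_{r+1}-\dots-e_{n-1}$.

Up to scaling, the only linear relation among the columns is $\sum_{I_1}U_k=\sum_{I_2}U_k$, and both sums equal $v$. Thus $v$ lies in the span of the columns in $\gamma$ exactly when $\gamma$ contains $I_1$ or $I_2$. The probability $\pi(\gamma)$ is proportional to a positive prior weight times
\[
w(\gamma)=\int_0^\infty\!\!\int_{\real^\gamma}\rho^{\nu-1}\exp\Big(-\xi\rho^2-\frac\omega2|\rho v-U\theta|^2-\sum_{k\in\gamma}|\theta_k|\Big)\,d\theta\,d\rho.
\]
Restrict to $\rho\in[1,2]$ and $|\theta_k-\rho|\le\omega^{-1/2}$. This shows that $w(I_1)$ and $w(I_2)$ are at least $c_*\omega^{-r/2}$.

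Suppose that $\gamma$ misses exactly one element of $I_1$. If it contains $I_2$, it has $n-1$ independent columns, and $w(\gamma)\le C_*\omega^{-(n-1)/2}$. Otherwise $|\rho v-U\theta|\ge c_*\rho$, and $w(\gamma)\le C_*\omega^{-\nu/2}$.

For $f=\one\{\gamma\supseteq I_1\}$ we have $\D_\sigma(f)=\D_q(f)=0$. Any update that changes $f$ begins or ends at a model missing exactly one element of $I_1$. So $\D(f)$ is at most $K$ times the probability of those models. Finally, $\Var f\ge\frac12\min\{\pi(I_1),\pi(I_2)\}$. Hence $\Lambda\ge c_*\omega^{(n-1-r)/2}$. \qed

\subsection{Proof of Theorem \ref{thm:col}}\label{colproof}

The lower bound follows from $\D_k(g)\le\E\,\Var(g\mid\gamma\setminus k)$ for functions $g$ of the model.

For the upper bound, fix $k\in\gamma$ and let $r=w(\gamma)/w(\gamma\setminus k)$. The law of $(\theta_{-k},t)$ in the model $\gamma$ has density $\BF_k/r$ with respect to its law in $\gamma\setminus k$. Hence $\phi_k=r/\BF_k$ is a bridge. Since $\BF_k\ge(1+st_k)^{-m/2}$, and $t_k$ follows its prior in $\gamma\setminus k$,
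\[
\E_\gamma[\phi_k^2(1+\BF_k)]=r\,\E_{\gamma\setminus k}[1+1/\BF_k]\le rM,\qquad M=(Csm)^{m/2}.
\]
Multiply \eqref{bridge} by $\pi(\gamma)/r=q\,\pi(\gamma\setminus k)/(1-q)$. This gives
\[
q\,\pi(\gamma\setminus k)\,\{\bar f(\gamma)-\bar f(\gamma\setminus k)\}^2\le2M\,\pi(\gamma)\,\big\{\Var_\gamma f+\E_\gamma[\ell_kJ_k^2]\big\}.
\]
Sum over $\gamma$ and $k\in\gamma$, and use \eqref{death}, to obtain
\[
\sum_k\E\,\Var(\bar f\mid\gamma\setminus k)\le\frac{2M}{q}\big\{K\,\E\,\Var(f\mid\gamma)+\D(f)\big\}.
\]
The left side is at least $\Var\bar f/\Lambda_{\rm col}$. The theorem now follows from \eqref{within}, \eqref{average} and $\Lambda_{\rm col}\ge1$. \qed

\end{document}
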